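# Dempster's Rule in a Complete Directed Acyclic Graph: Polynomial-Time Approximation for Moderate Evidence, and Its Limits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Bergsten and Schubert combined evidence for the vertices and against the edges of a complete directed acyclic graph in order to find the most probable path through it. With $n$ vertices their algorithm spends $O(n2^n)$ operations on each of the $2^n$ paths, and they left incompletely specified paths open. We give deterministic approximation schemes for both problems, assuming that, for some fixed $\delta>0$, every vertex mass is at least $\delta$ and every edge mass lies in $[\delta,1-\delta]$. In time polynomial in the input length and $1/\varepsilon$, one scheme finds a path whose support is at least $1-\varepsilon$ times the largest. The other computes the support of any incompletely specified path with relative error $\varepsilon$. For plausibility, and for the support of a given completely specified path, only the upper bound on the edge masses is needed. For arbitrary masses it is NP-hard to approximate, within any factor, either the largest support or the support for visiting a given vertex. Deciding whether some path reaches a given support is then $\mathrm{NP}^{\mathrm{PP}}$-complete. Nevertheless, by a reduction to a theorem of Chen and Liu, arbitrary masses allow plausibility to be estimated with relative error, and support with additive error, in randomized polynomial time. This last result holds for any conflict below one and any number of objects.*

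## 1. INTRODUCTION

Dempster's rule [2, 3] is hardest to apply when the hypotheses are combinatorial objects, since the frame of discernment is then already exponentially large. Tracking is a typical case. There are $n$ uncertain observations, ordered in time, and any subset of them may be the true track.

Bergsten and Schubert [1] modeled this by a complete directed acyclic graph, with evidence for each vertex and against each edge. Their aim was the most probable path, and they obtained an $O(n2^n)$ algorithm for the support and plausibility of one given path. They noted that a large graph may have many similar paths of low support, and proposed incompletely specified paths as the next object of study. Their treatment also assumes a single moving object.

This paper addresses all three questions: the best path, incompletely specified paths, and several objects. Call the evidence *moderate* if every vertex mass is at least $\delta$ and every edge mass lies in $[\delta,1-\delta]$. For fixed $\delta$ we give deterministic fully polynomial approximation schemes for the most supported path (Theorem 3) and for the support of any incompletely specified path (Theorem 2). Their error is relative, which matters because supports can be exponentially small. Both rest on a faster scheme for the quantities computed in [1], which needs only that the edge masses are at most $1-\delta$ (Theorem 1).

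For arbitrary masses, the two main problems cannot be approximated within any factor in polynomial time unless $\mathrm P=\mathrm{NP}$ (Theorem 5). Randomized approximation with additive error remains possible, for any number of objects (Theorem 4).

We first recall Dempster's rule (Section 2), state the model and the assumptions (Section 3), and discuss earlier work (Section 4). We then put the exact computation in a convenient form (Section 5). For each main algorithm we give the idea, the analysis, and the algorithm itself (Section 6). The hardness results come last (Section 7).

## 2. DEMPSTER-SHAFER THEORY

A basic probability assignment on a finite frame $\Theta$ is the distribution of a random nonempty subset of $\Theta$. To combine several assignments, draw one subset independently from each and let $\Gamma$ be their intersection. The *conflict* is $k=\Pr[\Gamma=\varnothing]$. Dempster's rule, defined when $k<1$, conditions on $\Gamma\ne\varnothing$.

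For $A\subseteq\Theta$, the unnormalized support and plausibility are

$$\mathrm{Spt}^*(A)=\Pr[\varnothing\ne\Gamma\subseteq A],\qquad \mathrm{Pls}^*(A)=\Pr[\Gamma\cap A\ne\varnothing].$$

Division by $1-k$ gives the support (belief) $\mathrm{Spt}(A)$ and the plausibility $\mathrm{Pls}(A)$.

## 3. DISCUSSION OF PROBLEM DOMAINS

### 3.1. Assumptions on the evidence

Let $p_i$ be the mass for a visit to vertex $i$. For $i<j$, let $q_{ij}$ be the mass against a direct transition from $i$ to $j$. The masses are rational, and $N$ denotes the length of the input.

Let $0<\delta\le1/2$ be rational. The evidence is

- **discounted** if $q_{ij}\le1-\delta$ for all $i<j$;
- **moderate** if, in addition, $q_{ij}\ge\delta$ and $p_i\ge\delta$ throughout.

Any edge evidence satisfies the first condition after Shafer's discounting [3] at rate $\delta$. The second condition adds that every observation has some credibility and every transition is open to some doubt.

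Neither condition makes the graph sparse or the conflict small. If all masses are $1/2$, the disjoint pairs $(1,2),(3,4),\ldots$ independently cause a contradiction with probability $1/8$ each. Hence $1-k\le(7/8)^{\lfloor n/2\rfloor}$.

### 3.2. Evidential reasoning in the graph

A *path* is a subset of $\{1,\ldots,n\}$, traversed in increasing order. The frame consists of all $2^n$ paths.

The evidence defines the following experiment. Vertex $i$ is *marked* with probability $p_i$. Edge $(i,j)$ is *closed* with probability $q_{ij}$ and is otherwise *open*. All these choices are independent. Then $\Gamma$ is the set of paths that contain every marked vertex and use only open edges.

An *incompletely specified path* is given by disjoint sets $I$ and $X$ of required and excluded vertices:

$$A(I,X)=\{S: I\subseteq S,\ S\cap X=\varnothing\}.$$

It is *completely specified* when $I\cup X$ contains every vertex. We then write $\mathrm{Spt}(S)$ with $S=I$.

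It is convenient to add two vertices $0$ and $n+1$ that are always marked, and whose edges are all open. The assumptions of Section 3.1 do not apply to these added edges.

## 4. PREVIOUS WORK

### 4.1. Belief computation and network reliability

Exact evaluation of Dempster's rule is #P-complete (Orponen [4]). Wilson's Monte Carlo method [5] is efficient when the weight of conflict is bounded, which it is not here.

For the present model, [1] shows that the unnormalized plausibility of a completely specified path is a product. Maximizing it is therefore a shortest path problem, and support is the difficult criterion. For several objects, Schubert [6] first partitions the evidence into clusters.

The model contains two-terminal reliability of acyclic networks, which is #P-hard (Provan and Ball [7]). Feng and Guo [8] and Amarilli, van Bremen and Meel [9] gave fully polynomial randomized approximation schemes (FPRAS) for that problem. Feng, Fu and Guo [10] treated general graphs, and Chen and Liu [11] treated systems of disjoint paths.

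Support involves the complementary event, that no competing path exists. Feng and Guo [8] showed that relative approximation of its probability is at least as hard as approximating #BIS, the number of independent sets of a bipartite graph. No FPRAS for #BIS is known. Liu and Yin [12] recently approximated it in time $\exp(\widetilde O(n^{1/3}))$.

### 4.2. Comparison with the present method

Computing reliability through a list of cuts goes back to Provan and Ball [13], and keeping only nearly minimum cuts is Karger's idea [14]. Karger's count concerns global cuts, whereas two terminals can be separated by exponentially many minimum cuts. Lemma 1 shows that this cannot happen in a complete graph with discounted evidence. Its proof uses the threshold sets of Lovász [15].

The most supported path is found by trimming a dynamic program, as in Ibarra and Kim [16]. Its states are vectors of unbounded dimension, so the usual count gives a superpolynomial bound. Lemma 4 uses the determinant formula of Lindström [17] and Gessel and Viennot [18] to show that these vectors lie close to subspaces of bounded dimension.

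The hardness proofs use forbidden pairs (Gabow, Maheshwari and Osterweil [19]) and interpolation as in [7]. Theorem 4 is a short reduction, and the hard work behind it is that of [11]. None of the other theorems depends on [11].

## 5. DEMPSTER'S RULE - THE EXACT COMPUTATION

### 5.1. Explaining the computation

Fix $I$ and $X$. For $a<b$ outside $X$, let $E(a,b)$ be the following event: there is an open path from $a$ to $b$, and every such path avoids $X$ and contains all vertices of $I$ between $a$ and $b$. Put $W(a,b)=\Pr[E(a,b)]$.

Given the set $F$ of marked vertices, a member of $\Gamma$ is a concatenation of open paths between consecutive marked vertices. Different pieces use disjoint sets of edges. Hence

$$\mathrm{Spt}^*(A(I,X))=\sum_{F\cap X=\varnothing}\Pr[F]\prod_{a,b\text{ consecutive in }F}W(a,b),\tag{1}$$

where $F$ always contains $0$ and $n+1$.

Similarly, $1-k$ is the sum over all $F$, with $W(a,b)$ replaced by the probability $\rho(a,b)$ of an open path from $a$ to $b$. Once the factors are known, either sum takes $O(n^2)$ operations, by recursion on the last marked vertex. Furthermore,

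$$\mathrm{Pls}^*(A(I,X))=(1-k')\prod_{v\in X}(1-p_v),\tag{2}$$

where $k'$ is the conflict after deleting $X$ and setting $p_v=1$ on $I$.

The factors lead to the following *blocking problem*. Take a set $O\subseteq\{1,\ldots,n\}$ with its edges. Join a new source to each $v\in O$ by an edge that is closed with probability $\sigma_v$. Join each $v$ to a new sink by an edge that is closed with probability $\tau_v$. Here $\sigma_v,\tau_v\in[0,1]$ are arbitrary. We want the probability $B$ that the sink is not reached.

The edges leaving the source together with a set $R\subseteq O$ form a *cut*. They are all closed with probability

$$c(R)=\prod_{v\notin R}\sigma_v\prod_{v\in R}\tau_v\prod_{u<v,\ u\in R,\ v\notin R}q_{uv}.$$

The graph is acyclic. So, given that this cut is closed, $R$ is exactly the reached set if and only if each of its vertices has an open edge from the source or from an earlier vertex of $R$. Therefore

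$$B=\sum_{R\subseteq O}c(R)\prod_{v\in R}\Bigl(1-\sigma_v\prod_{u\in R,\ u<v}q_{uv}\Bigr).\tag{3}$$

We have $\rho(a,b)=1-q_{ab}B$, where $O$ consists of the vertices between $a$ and $b$, $\sigma_v=q_{av}$ and $\tau_v=q_{vb}$.

Now let $S$ be completely specified, with vertices $a=c_0<c_1<\dots<c_{d+1}=b$ from $a$ to $b$. Call an edge $(c_l,c_{l'})$ with $l'\ge l+2$ a *chord*. This part of $S$ is the only open path precisely when its edges are open, its chords are closed, and no detour through other vertices is open. Thus

$$W(a,b)=B\prod_{l=0}^{d}(1-q_{c_lc_{l+1}})\prod_{l'\ge l+2}q_{c_lc_{l'}}.\tag{4}$$

Here $O$ consists of the other vertices between $a$ and $b$, and

$$\sigma_v=\prod_{c_l<v}q_{c_lv},\qquad \tau_v=\prod_{c_l>v}q_{vc_l}.$$

### 5.2. An example

Let $n=3$ and $S=\{1,3\}$. Only $F=\{0,1,3,4\}$ contributes to (1). For $W(1,3)$ we have $O=\{2\}$, and (3) has two terms. This gives

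$$\mathrm{Spt}^*(S)=p_1(1-p_2)p_3(1-q_{13})\bigl(q_{12}+(1-q_{12})q_{23}\bigr),$$

in agreement with Section 5.2 of [1].

## 6. DEMPSTER'S RULE - THE NEW ALGORITHMS

Let $\mathrm{part}(t)$ be the number of partitions of the integer $t$. We use the classical estimate, valid for all $\beta>0$,

$$\sum_{t\ge0}\mathrm{part}(t)e^{-\beta t}=\exp\sum_{l\ge1}\frac1{l(e^{\beta l}-1)}\le e^{\pi^2/(6\beta)}.\tag{5}$$

Throughout, $0<\varepsilon<1/2$.

### 6.1. Conflict, plausibility, and the support of a completely specified path

**6.1.1. EXPLAINING THE ALGORITHM.** Every member of $R$ that precedes a nonmember contributes a factor of at most $1-\delta$ to $c(R)$. Sets with few such pairs are described by partitions of small integers, and there are few of them.

Unequal masses may force every likely cut to have many such pairs. We show that there is then another ordering of the vertices in which the same argument applies. It follows that few terms of (3) matter.

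**6.1.2. A DETAILED ANALYSIS.** Let $c^*=\max_Rc(R)$. Then $B\ge c^*$. If $c^*=0$ then $B=0$, so assume $c^*>0$.

**Lemma 1.** *Suppose that the evidence is discounted. For $\lambda\ge0$, let $\nu(\lambda)$ be the number of sets $R$ with $c(R)\ge c^*e^{-\lambda}$. For every $\beta>0$,*

$$\nu(\lambda)\le(n+1)\exp\Bigl(\frac{\beta\lambda}{\delta}+\frac{\pi^2}{6\beta}\Bigr).$$

*In particular, $\nu(\lambda)\le(n+1)\exp\bigl(\pi\sqrt{2\lambda/(3\delta)}\bigr)$.*

*Proof.* Choose $R$ uniformly from these sets, and put $x_v=\Pr[v\in R]$. Reorder $O$ by decreasing $x_v$. Let $\mathrm{inv}(R)$ count the pairs in which, in the new order, a nonmember precedes a member. Let $R'=\{v:x_v>\xi\}$, with $\xi$ uniform in $[0,1)$.

Every vertex belongs to $R$ and to $R'$ with the same probability. For distinct $u,v$ we have

$$\Pr[u\in R,v\notin R]=\max(x_u-x_v,0)+t_{uv}=\Pr[u\in R',v\notin R']+t_{uv},$$

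where $t_{uv}$ is the probability that the pair $\{u,v\}$ is counted by $\mathrm{inv}(R)$.

Put $f=-\ln c$, with the convention $0\cdot\infty=0$. Since $-\ln q_{uv}\ge\delta$,

$$-\ln c^*+\lambda\ \ge\ \mathbb Ef(R)\ =\ \mathbb Ef(R')+\sum_{u<v}(-\ln q_{uv})\,t_{uv}\ \ge\ -\ln c^*+\delta\,\mathbb E\,\mathrm{inv}(R).$$

Thus $\mathbb E\,\mathrm{inv}(R)\le\lambda/\delta$.

A set is determined by its size and by the numbers of nonmembers preceding each of its members. The nonzero numbers form a partition of $\mathrm{inv}(R)$. Jensen's inequality and (5) now give

$$\nu(\lambda)e^{-\beta\lambda/\delta}\le\sum_{R\subseteq O}e^{-\beta\,\mathrm{inv}(R)}\le(n+1)e^{\pi^2/(6\beta)}.$$

Taking the infimum over $\beta$ gives the last statement. ∎

Each term of (3) is at most $c(R)$. By Lemma 1 with $\beta=\delta/2$, the terms with $c(R)<c^*e^{-\Lambda}$ sum to at most

$$c^*\int_\Lambda^\infty\nu(\lambda)e^{-\lambda}\,d\lambda\le2(n+1)e^{\pi^2/(3\delta)}e^{-\Lambda/2}B.$$

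Given $\eta>0$, this is at most $\eta B$ as soon as

$$\Lambda\ge2\ln\frac{2(n+1)}{\eta}+\frac{2\pi^2}{3\delta}.\tag{6}$$

**6.1.3. THE ALGORITHM.** Give each edge of the blocking problem the weight $-\ln$ of its probability of being closed. Round the finite weights so that no cut changes by more than $1$.

List all cuts whose rounded weight is within $\Lambda+2$ of the minimum. To do so, decide the vertices one at a time. A minimum cut computation tells whether the decisions made so far can be completed to such a cut, so the work per listed cut is polynomial.

The list includes every $R$ with $c(R)\ge c^*e^{-\Lambda}$ and has at most $\nu(\Lambda+4)$ members. Summing their terms in (3) gives a number in $[(1-\eta)B,B]$. Use these estimates in $\rho(a,b)$ and in (1), (2) and (4).

**Theorem 1.** *For discounted evidence, each of the following can be computed deterministically with relative error $\varepsilon$: the normalizing quantity $1-k$, the plausibility of an incompletely specified path, and the support of a completely specified path. The running time is*

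$$N^{O(1)}\exp\Bigl(O\bigl(1/\delta+\sqrt{\ln(1/\varepsilon)/\delta}\,\bigr)\Bigr),$$

*with absolute implied constants.*

*Proof.* Since $\rho(a,b)\ge\delta$, relative error $\eta$ in $B$ gives relative error at most $\eta/\delta$ in $\rho(a,b)$. The sums in Section 5.1 have nonnegative terms, each with at most $n+1$ estimated factors. It therefore suffices to let $\eta$ be a small constant times $\varepsilon\delta/n$.

There are $O(n^2)$ blocking problems. By Lemma 1 and (6), each list has length at most

$$(n+1)\exp\Bigl(O\bigl(1/\delta+\sqrt{\ln(n/\varepsilon)/\delta}\,\bigr)\Bigr).$$

The stated bound follows from $2\sqrt{(\ln n)/\delta}\le\ln n+1/\delta$. ∎

### 6.2. The support of an incompletely specified path

**6.2.1. EXPLAINING THE ALGORITHM.** Here $W(a,b)$ is no longer a single blocking probability. We must record which vertices are reached, and also which are reached by a path that has already violated the specification.

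We do not approximate every $W(a,b)$ with relative error. Instead we compare its error with the term of (1) in which the required vertices between $a$ and $b$ are also marked. By this standard, a long stretch of unmarked required vertices is negligible, and a short stretch can be enumerated. Before and after the stretch, the reached sets have one of polynomially many likely shapes.

**6.2.2. A DETAILED ANALYSIS.** In Sections 6.2 and 6.3 the evidence is moderate, and implied constants may depend on $\delta$. Put

$$\theta=1-\delta^2,\qquad K=\max_{d\ge0}\Bigl(\frac2{\delta\theta}\Bigr)^d(1-\delta)^{d(d+1)/2}.$$

Then $1\le K<\infty$.

Let $1\le a<b\le n$ lie outside $X$. Let $c_1<\dots<c_d$ be the vertices of $I$ between them, and put $c_0=a$ and $c_{d+1}=b$. Their *span* is $D=c_d-c_1+1$, with $D=0$ when $d=0$. Write

$$W^\circ(a,b)=\prod_{l=0}^dW(c_l,c_{l+1}).$$

**Lemma 2.** $W(a,b)\le K(\delta/2)^d\,\theta^D\,W^\circ(a,b)$.

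*Proof.* On $E(a,b)$ there is an open path through all the $c_l$. Any part of it may be replaced by another open path with the same ends. Hence $E(a,b)$ implies the following.

1. Every event $E(c_l,c_{l+1})$ holds.
2. All $d(d+1)/2$ chords are closed.
3. For each of the $D-d$ vertices $v\notin I$ between $c_1$ and $c_d$, the edges $(a,v)$ and $(v,b)$ are not both open.

These events concern pairwise disjoint sets of edges. Therefore

$$W(a,b)\le(1-\delta)^{d(d+1)/2}\,\theta^{D-d}\,W^\circ(a,b),$$

and the definition of $K$ gives the claim. ∎

Next consider one pair $c=c_l$, $c'=c_{l+1}$, and let $J$ be the set of vertices between them. For $Y\subseteq J$, let $C_Y$ be the event that all edges from $Y\cup\{c\}$ to $J\setminus Y$ are closed. For $u\in Y$, let $g(u)$ count the vertices of $J\setminus Y$ after $u$. Put

$$g_0=\Bigl\lceil\frac2\delta\ln\frac1\delta\Bigr\rceil,\qquad Y^+=\{u\in Y:g(u)\ge g_0\},\qquad \mathrm{area}(Y)=\sum_{u\in Y^+}g(u).$$

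Since $g$ is nonincreasing, $Y^+$ is an initial part of $Y$.

**Lemma 3.** *The sets $Y$ of area at most $L$ can be listed in time $n^{O(1)}e^{O(\sqrt L)}$, and*

$$\sum_{\mathrm{area}(Y)>L}\Pr[E(c,c')\cap C_Y]\le\delta^{-1}(n+1)^{g_0}e^{2\pi^2/(3\delta)}e^{-\delta L/4}\,W(c,c').$$

*Proof.* Let $E^-$ be the event that no open path from $c$ to $c'$ meets $X$. It does not depend on the edge $(c,c')$, and together with that edge being open it implies $E(c,c')$. Thus

$$\Pr[E^-]\le W(c,c')/\delta.$$

Fix $Y$. Let $G$ be the event that all edges from $c$ to $J\setminus Y$ are closed and that no open path from $c$ to $c'$ avoiding $Y^+$ meets $X$. This event involves no edge with an end in $Y^+$.

The event $E(c,c')\cap C_Y$ implies $G$. It also requires $\mathrm{area}(Y)$ particular edges leaving $Y^+$ to be closed. Hence

$$\Pr[E(c,c')\cap C_Y]\le(1-\delta)^{\mathrm{area}(Y)}\Pr[G].$$

Conversely, suppose that $G$ holds and that all edges from $c$ to $Y^+$ are closed. The second vertex of an open path from $c$ to $c'$ is then $c'$ or a vertex of $Y\setminus Y^+$. The path therefore avoids $Y^+$, and $E^-$ holds. Thus $\delta^{|Y^+|}\Pr[G]\le\Pr[E^-]$.

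For $g\ge g_0$ we have $\delta^{-1}(1-\delta)^g\le e^{-\delta g/2}$. Combining these inequalities gives

$$\Pr[E(c,c')\cap C_Y]\le\delta^{-1}e^{-\delta\,\mathrm{area}(Y)/2}\,W(c,c').$$

The set $Y$ is determined by two pieces of data:

- the last $g_0$ vertices of $J\setminus Y$, or all of them if there are fewer;
- the multiset of values $g(u)$, $u\in Y^+$.

So at most $(n+1)^{g_0}\mathrm{part}(t)$ sets have area $t$. They can be listed by trying all such data. For $t>L$ we have $e^{-\delta t/2}\le e^{-\delta L/4}e^{-\delta t/4}$. Both claims now follow from (5). ∎

**6.2.3. THE ALGORITHM.** If $I=X=\varnothing$, the support is $1$. Otherwise $W(0,n+1)=0$. Put $\eta=\varepsilon/(10n^2)$.

First consider the end factors. If a vertex of $I$ precedes $b$, then $W(0,b)=0$. Otherwise $W(0,b)$ is the probability that no vertex of $X$ reaches $b$. This is the blocking problem on $\{1,\ldots,b-1\}$ with $\tau_v=q_{vb}$, where $\sigma_v=0$ on $X$ and $\sigma_v=1$ elsewhere. Estimate it with relative error $\eta$ as in Section 6.1. The factors $W(a,n+1)$ are symmetric.

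Now let $1\le a<b\le n$. Call a path from $a$ to $v$ *faulty* if it meets $X$ or skips a vertex of $I$ between $a$ and $v$. Define the *status* $h_v$ to be

- $0$, if there is no open path from $a$ to $v$;
- $2$, if there is a faulty open path from $a$ to $v$;
- $1$, otherwise.

Then $h_a=1$, and $E(a,b)$ is the event $h_b=1$.

Let the edge $(u,v)$ carry the value $0$ if $h_u=0$. Let it carry $1$ if $h_u=1$, $v\notin X$, and no vertex of $I$ lies between $u$ and $v$. In all other cases let it carry $2$. Then $h_v$ is the largest value carried by an open edge into $v$, or $0$ if there is none. Given the earlier statuses, for $y=0,1,2$,

$$\Pr[h_v\le y]=\prod_{(u,v)\text{ carries more than }y}q_{uv}.$$

The probability of any status vector is therefore computable exactly in polynomial time.

Choose $w=O(\log(1/\eta))$ with $K\theta^w\le\eta$. Choose $L=O(\log(n/\eta))$ so that the bound in Lemma 3 is at most $\eta W(c,c')/(4K)$.

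If $D>w$, put $\widehat W(a,b)=0$. Otherwise let $\widehat W(a,b)$ be the total probability of the status vectors with $h_b=1$ that satisfy the following conditions on both the first interval $J$ (between $c_0$ and $c_1$) and the last (between $c_d$ and $c_{d+1}$):

- the set $\{v\in J:h_v\ge1\}$ has area at most $L$;
- the set $\{v\in J:h_v\le1\}$ has area at most $L$ when the order is reversed.

Evaluate (1) with these estimates, and divide by an estimate of $1-k$ with relative error $\varepsilon/4$.

**Theorem 2.** *For fixed $\delta$ and moderate evidence, the support of any incompletely specified path can be computed deterministically with relative error $\varepsilon$, in time polynomial in $N$ and $1/\varepsilon$.*

*Proof.* A retained status vector is determined by at most four sets from the lists of Lemma 3 and at most $w$ further statuses. So the running time is polynomial. We claim that

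$$0\le W(a,b)-\widehat W(a,b)\le\eta\,\delta^d\,W^\circ(a,b).\tag{7}$$

For $D>w$ this follows from Lemma 2.

For $D\le w$, note that on $E(a,b)$ every $c_l$ has status $1$. Consider an interval $J$ with ends $c$ and $c'$. No open edge leads from a reached vertex to an unreached one, so $C_Y$ holds for $Y=\{v\in J:h_v\ge1\}$. No open edge leads from status $2$ to a lower status, so the mirror image of $C_Y$ holds for $Y=\{v\in J:h_v\le1\}$. The event $E(c,c')$ and the assumptions are unchanged by reversal, so Lemma 3 applies in both cases.

On $E(a,b)$, the events $E(c_l,c_{l+1})$ for the other intervals also hold, and the chords are closed. These events are independent of each other and of the edges from $c$ to $c'$. The omitted vectors therefore have total probability at most

$$4\cdot\frac{\eta}{4K}(1-\delta)^{d(d+1)/2}\,W^\circ(a,b)\le\eta\,\delta^d\,W^\circ(a,b).$$

This proves (7).

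The loss in a term of (1) is at most the sum, over its factors, of the loss in one factor times the exact values of the others. Fix $a,b$, and suppose they are consecutive in $F$. Let $F'=F\cup\{c_1,\ldots,c_d\}$. Since $p_v\ge\delta$, we have $\delta^d\Pr[F]\le\Pr[F']$. By (7), the loss due to $(a,b)$ is at most $\eta$ times the term of $F'$.

For fixed $a,b$ the map $F\mapsto F'$ is injective. The total loss from inner factors is thus at most $n^2\eta\,\mathrm{Spt}^*(A(I,X))$. The end factors lose a further fraction of at most $2\eta$. After normalization the relative error is at most $\varepsilon$. ∎

### 6.3. The most supported path

**6.3.1. EXPLAINING THE ALGORITHM.** If every vertex of a path were marked, its support would be a product over consecutive pairs, and a shortest path computation would maximize it. Unmarked vertices couple the pairs. The value of an initial part of a path then depends on a vector with logarithmically many entries.

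Rounding all these entries gives a superpolynomial number of possible vectors. We show that only polynomially many of them occur.

**6.3.2. A DETAILED ANALYSIS.** The empty path has support zero. Let $S=\{s_1<\dots<s_m\}$, and put $s_0=0$, $s_{m+1}=n+1$ and $p_{n+1}=1$. A nonzero term of (1) must have $s_1$ and $s_m$ marked.

For consecutive vertices $a,b$ of this sequence, put

$$\varphi(a,b)=p_b\,W(a,b)\prod_{a<v<b}(1-p_v).$$

This depends only on $a$ and $b$. For $1\le i<j\le m$, put

$$z_{ij}=\frac{W(s_i,s_j)}{W^\circ(s_i,s_j)}\prod_{i<l<j}\frac{1-p_{s_l}}{p_{s_l}}.$$

The denominator is positive for moderate evidence, and $z_{ij}$ depends only on $s_i,\ldots,s_j$.

Call $(i,j)$ a *jump* of weight $z_{ij}$. It skips $d=j-i-1$ vertices of $S$, whose span is $D$. By Lemma 2,

$$z_{i,i+1}=1,\qquad 0\le z_{ij}\le K2^{-d}\theta^D.\tag{8}$$

A *route* is a sequence of successive jumps, and its weight is the product of their weights. Let $\alpha_j$ be the total weight of the routes from $1$ to $j$. Thus $\alpha_1=1$ and $\alpha_j=\sum_{i<j}\alpha_iz_{ij}$. In particular $\alpha_j$ is nondecreasing. Formula (1) becomes

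$$\mathrm{Spt}^*(S)=\alpha_m\prod_{l=0}^m\varphi(s_l,s_{l+1}).\tag{9}$$

Choose a positive integer $w=O(\log(n/\varepsilon))$ with $n^2K\theta^w\le\varepsilon/4$, and set $z_{ij}=0$ whenever $D>w$. Replacing a given jump by unit steps shows that the routes using it have total weight at most $z_{ij}\alpha_m$. So this change loses a fraction of at most $\varepsilon/4$.

Next replace each $\varphi$, and each remaining $z_{ij}$ with $d\ge1$, by a lower estimate with relative error $\varepsilon/(8n+4)$. These estimates come from (4) and Section 6.1, and each depends only on the vertices involved.

From now on $\varphi,z,\alpha$ refer to the modified values, which still satisfy (8). Let $V(S)$ be the resulting right-hand side of (9). Then

$$(1-\varepsilon/2)\,\mathrm{Spt}^*(S)\le V(S)\le\mathrm{Spt}^*(S).\tag{10}$$

Put $\eta=\varepsilon/(2nwK)$, and let $H\ge8w$ be an integer chosen below. For a prefix $(s_1,\ldots,s_j)$ we make the following definitions.

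- An index $i\le j$ is *live* if $i=j$ or $s_{i+1}>s_j-w$. There are at most $w+1$ live indices. Only they can start a jump of nonzero weight that lands beyond $j$.
- The *profile* is the vector with entries $y_i=\alpha_i/\alpha_j\in[0,1]$, for live $i$.
- The *tail* consists of the vertices greater than $s_j-H$, together with the vertex preceding them, if there is one.
- The *score* is $\alpha_j\prod_{l<j}\varphi(s_l,s_{l+1})$.

The tail determines which vertices have live indices. Fix a constant $r\ge3$ with $2^{r-1}\ge(r+1)K$.

**Lemma 4.** *There is $H=O(\log(n/\varepsilon))$ such that the profiles of all prefixes with a given tail lie within Euclidean distance $\eta$ of one subspace of dimension less than $r$.*

*Proof.* If the tail has no vertex at or below $s_j-H$, it is the whole prefix, and there is only one profile. Otherwise write the tail as $(s_t,\ldots,s_j)$, with $s_t\le s_j-H<s_{t+1}$.

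Suppose first that $s_{l+1}-s_l\ge w$ for some $l\ge t$. No jump of nonzero weight skips both $l$ and $l+1$. Hence $\alpha_l,\ldots,\alpha_j$ are linear combinations of $\alpha_l$ and $\alpha_{l+1}$, with coefficients determined by the tail. All live indices are at least $l$. The profiles therefore lie in a subspace of dimension at most two.

Now suppose that every gap in the tail is less than $w$. Call an index $l>t$ *early* if $s_l<s_j-H+3w$, *late* if $s_l>s_j-2w$, and *middle* otherwise. There are at most $3w$ early and $2w$ late indices, and every live index is late. The first and last middle vertices are at least $H-7w$ apart.

For $l>t$ put $b_l=\sum_{i\le t}\alpha_iz_{il}$. Then $0\le b_l\le\alpha_l\le\alpha_j$. If $b_l>0$, then $l=t+1$ or $s_{l-1}<s_{t+1}+w$. In either case $l$ is early.

For early $l$ and live $i$, let $M_{li}$ be the total weight of the routes from $l$ to $i$. The matrix $M$ depends only on the tail. Splitting each route at its first index beyond $t$ shows that the profile is $(b/\alpha_j)M$. If $M$ has fewer than $r$ rows or columns, we are done.

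We use the following fact [17, 18]. In a weighted acyclic graph, an $r\times r$ minor of the matrix of total path weights is a signed sum of the weights of systems of $r$ vertex-disjoint paths joining its rows to its columns.

Let $\mu$ be the number of middle indices. A system of $r$ disjoint routes assigns each index to one route or to none. So there are at most $(r+1)^{\mu+5w}$ systems, each with at most $\mu+5w$ jumps.

Every middle index is skipped by at least $r-1$ of the routes. Hence the numbers $d$ of the jumps sum to at least $(r-1)\mu$.

Since $r\ge3$, any two consecutive middle indices are both skipped by some route, and therefore by a single jump. The spans of the jumps thus cover all integers from the first middle vertex to the last. Hence the numbers $D$ sum to at least $H-7w$.

By (8), every $r\times r$ minor of $M$ has absolute value at most

$$\bigl((r+1)K\bigr)^{\mu+5w}\,2^{-(r-1)\mu}\,\theta^{H-7w}\le\bigl((r+1)K\bigr)^{5w}\,\theta^{H-7w}=:\Delta.$$

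There are at most $(3w)^{2r}$ such minors. The product of the $r$ largest singular values is at most the square root of the sum of their squares. So the $r$-th singular value is at most $3w\Delta^{1/r}$.

Since $\|b/\alpha_j\|_2\le\sqrt{3w}$, every profile is within $(3w)^{3/2}\Delta^{1/r}$ of the span of the first $r-1$ right singular vectors. This is at most $\eta$ for a suitable $H=O(w+\log(1/\eta))$. ∎

**6.3.3. THE ALGORITHM.** For $v=1,\ldots,n$, do the following.

1. Form the prefix $(v)$, and extend by $v$ every prefix kept so far.
2. Group these candidates by their tail and by their rounded profile $(\lfloor y_i/\eta\rfloor)_i$.
3. Keep one candidate of largest score from each group.

Finally, output a kept prefix $S$ with the largest value of $V(S)$.

**Theorem 3.** *For fixed $\delta$ and moderate evidence, a completely specified path $S$ with*

$$\mathrm{Spt}(S)\ge(1-\varepsilon)\max_{S'}\mathrm{Spt}(S')$$

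*can be found deterministically in time polynomial in $N$ and $1/\varepsilon$.*

*Proof.* There are at most $n(n+1)2^H$ tails. Fix one, and project its profiles onto the subspace of Lemma 4. The projections have norm at most $\sqrt{w+1}$, so $(1+2\sqrt{w+1}/\eta)^r$ balls of radius $\eta$ cover them.

Every profile is within $2\eta$ of the center of one of these balls. Each center therefore accounts for at most $5^{w+1}$ rounded profiles. The number of groups is polynomial, and so is the running time.

For correctness, fix a prefix $(s_1,\ldots,s_j)$ and a continuation $(s_{j+1},\ldots,s_m)$. The value $V$ of their concatenation is

$$\text{score}\cdot\prod_{l=j}^m\varphi(s_l,s_{l+1})\cdot\sum_{i\text{ live}}y_i\beta_i.\tag{11}$$

If $m=j$, then $\beta_j=1$ and the other $\beta_i$ vanish. If $m>j$, then $\beta_i=\sum_{l>j}z_{il}\gamma_l$, where $\gamma_l$ is the total weight of the routes from $l$ to $m$. In both cases the $\beta_i$ depend only on the tail and the continuation.

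Unit steps have weight one, so $\gamma_l$ is nonincreasing and $\beta_j\ge\gamma_{j+1}$. For $i<j$, (8) gives

$$\beta_i\le\gamma_{j+1}\sum_{d\ge1}K2^{-d}\le K\beta_j.$$

Replace a candidate by the one kept from its group. The score does not decrease, the entry $y_j=1$ is unchanged, and at most $w$ other entries change, each by at most $\eta$. Since the sum in (11) is at least $\beta_j$, the new value is at least $1-wK\eta$ times the old.

Start from an optimal path and make this replacement at each of its vertices in turn. After each replacement, the next prefix is a candidate. We end with a kept prefix whose value is at least $1-nwK\eta=1-\varepsilon/2$ times the original value. The theorem now follows from (10), because the normalization is the same for all paths. ∎

### 6.4. Arbitrary masses and several objects

Let the frame now consist of all collections of at most $\ell$ pairwise disjoint nonempty paths, where $\ell\le n$ is part of the input. The mass $p_i$ supports the proposition that some path visits $i$. The mass $q_{ij}$ supports the proposition that no path passes directly from $i$ to $j$. The proposition $A(I,X)$ refers to the union of the paths. For $\ell=1$ this is the original model.

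We use one result of Chen and Liu [11, Lemma C.4 and Corollary C.10]: *if the edges of a bipartite graph are present independently with given rational probabilities, then the probability that it has a perfect matching admits an FPRAS.*

Build a bipartite graph as follows. On the left take vertices $i^+$, $1\le i\le n$, and $\ell$ start vertices. On the right take vertices $i^-$ and $\ell$ end vertices. Include

- the edge $i^+j^-$, for $i<j$, when $(i,j)$ is open;
- the edge $i^+i^-$ when $i$ is unmarked;
- every edge that has a start or end vertex as an endpoint.

In a perfect matching, regard $i$ as unvisited if $i^+i^-$ is used. Every other vertex has exactly one predecessor and one successor. By acyclicity these vertices form at most $\ell$ open paths, which cover all marked vertices. Conversely, every member of $\Gamma$ arises in this way. Thus $1-k$ is the probability of a perfect matching.

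**Theorem 4.** *For arbitrary rational masses with $k<1$, and any $\ell$, each of the following can be done with probability at least $3/4$ in time polynomial in $N$ and $1/\varepsilon$:*

1. *estimate $1-k$, or a given $\mathrm{Pls}(A(I,X))$, with relative error $\varepsilon$;*
2. *produce one sample from which the support of every $A(I,X)$, and of every single element of the frame, can be estimated in polynomial time with additive error $\varepsilon$;*
3. *find an element of the frame whose support is within an additive $\varepsilon$ of the largest.*

*Proof.* The first statement follows from the construction and from (2), which remains valid.

Fixing one of the random choices amounts to setting its mass to $0$ or $1$. We may therefore make the choices one at a time, using the FPRAS to estimate each conditional probability given $\Gamma\ne\varnothing$, as in [20]. Take the errors and failure probabilities of these estimates to be a small constant times $\varepsilon/n^2$. This produces an outcome within total variation distance $\varepsilon/4$ of the conditioned distribution.

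A member of $\Gamma$ is determined by which edges $i^+j^-$, $i\le j$, its matching uses. For each such edge we can test in polynomial time whether some perfect matching uses it, and whether some perfect matching avoids it. We can thus test whether $\Gamma\subseteq A(I,X)$. We can also test whether $\Gamma$ has exactly one member, and find that member.

There are $2^{O(n^2)}$ propositions in the second statement. By Hoeffding's inequality, the frequencies in $O(n^2/\varepsilon^2)$ independent outcomes estimate all their supports within $\varepsilon/2$, with probability at least $3/4$. For the third statement, output the element that most often occurs as the only member of $\Gamma$, or any element if none does. ∎

## 7. COMPLEXITY

The table summarizes the results for one object and fixed $\delta$. Approximation is with relative error unless stated otherwise.

| Task | Algorithm of [1], exact | Moderate evidence | Arbitrary evidence |
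|---|---|---|---|
| Support of a completely specified path | $O(n2^n)$ | polynomial | #BIS-hard |
| Plausibility of an incompletely specified path | not treated | polynomial | randomized polynomial |
| Support of an incompletely specified path | not treated | polynomial | NP-hard |
| Most supported path | $O(n4^n)$, by enumeration | polynomial | NP-hard |
| Any of these with additive error | | polynomial | randomized polynomial |

### 7.1. Restricted masses

Exact support remains #P-hard under Turing reductions, even when all masses lie in $[1/4,3/4]$.

To see this, take the path containing every vertex. Its unnormalized support is positive, and it is computable in polynomial time from (1) and (4), because $O$ is always empty. Its normalized support therefore determines $1-k$. Now $1-k$ is a polynomial of degree at most $n^2$ in the masses. Consider the segment from the point where all masses are $1/2$ to any desired masses. Its first half stays in $[1/4,3/4]$, so interpolation gives $1-k$ at its far end. For $p_1=p_n=1$ and all other $p_i=0$, that value is the two-terminal reliability of an arbitrary acyclic network, which is #P-hard [7].

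The dependence on $1/\delta$ in Theorem 1 cannot be made polynomial unless #BIS has an FPRAS.

With the same vertex masses and $q_{1n}=0$, the conflict is zero. The support of $\{1,n\}$ is then the probability that the remaining network has no open path from $1$ to $n$. Approximating this probability is #BIS-hard [8, Theorem 2]. Lowering every edge mass above $1-\delta$ to $1-\delta$ multiplies it by a factor between $(1-\delta)^{n^2}$ and $1$. So an algorithm polynomial in $1/\delta$ could be run with $\delta=\varepsilon/n^2$.

### 7.2. Arbitrary masses

In the constructions below, the first vertex $s$ and the last vertex $t$ have mass $1$, and all other vertices have mass $0$. Thus $\Gamma$ is the set of open paths from $s$ to $t$. Edges that are not mentioned are always closed.

A *sure* edge is always open. A *double connection* consists of two parallel paths of two sure edges each. A path that uses a double connection has support zero, since it is never the only open path.

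**Theorem 5.** *For one object and arbitrary rational masses with $k<1$:*

1. *It is NP-complete to decide whether a visit to a given vertex has positive support. It is also NP-complete to decide whether some completely specified path has positive support. Both statements hold with masses in $\{0,1/2,1\}$. Consequently, approximating the former support or the largest path support within any factor is NP-hard.*
2. *It is $\mathrm{NP}^{\mathrm{PP}}$-complete, under many-one reductions, to decide whether some completely specified path has support at least a given rational number.*

*Proof of 1.* An outcome of positive probability is a certificate that can be checked in polynomial time. So both problems are in NP.

Given a CNF formula, build a chain of junctions from $s$ to $t$, with parallel vertices between consecutive junctions. First, for each variable, place one vertex for each of its two literals. Call the junction after the last variable $v$. Then, for each clause, place one vertex for each literal occurring in it. Every edge of the chain has mass $1/2$. Add a double connection from each literal before $v$ to every occurrence of its negation after $v$.

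If the formula is satisfiable, choose the true literals of a satisfying assignment and one true literal from each clause. Open exactly the chain edges along this path. It is then the only open path, and it visits $v$.

If some path has positive support, it uses no double connection and therefore visits $v$. So a visit to $v$ has positive support.

Finally, suppose that in some outcome an open path exists and all open paths visit $v$. Take one of them. It selects an assignment and one literal from each clause. None of these literals is false, since otherwise a double connection would give an open path avoiding $v$. So the formula is satisfiable.

*Proof of 2.* Both $\mathrm{Spt}^*(S)$ and $1-k$ can be computed with a #P oracle. The problem is therefore in $\mathrm{NP}^{\mathrm{PP}}$.

For hardness, let $\Phi(x,y)$ be a CNF formula with $m$ variables $x$ and $m'$ variables $y$. Let $Y(x)$ be the number of $y$ satisfying $\Phi(x,y)$. Deciding whether $Y(x)\ge T$ for some $x$, with $T$ a given integer, is $\mathrm{NP}^{\mathrm{PP}}$-complete [21]. (A general formula is converted to CNF by adding uniquely determined variables to $y$.)

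The literals of $x$ will be shared vertices, called *active* when true. A *test* is a network with its own left vertices, right vertices, and output. Each left vertex has a random edge from $s$, and each right vertex has a random edge to the output. Such a vertex is *active* when this edge is open. A test may also have sure edges from left vertices or literals to right vertices, and from literals to the output. Let $U(x)$ be the probability that the output is reached neither from $s$ through the test nor from a true literal.

*Step 1: $Y$ is a linear combination of tests.* Take as left vertices the $2m'$ literals of $y$, each active with probability $\mu$. Take one right vertex for each clause and one for each variable of $y$, say $Q$ in all, each inactive with probability $\nu$. Join every literal of $x$ or $y$ to the clauses containing it. Also join each literal of $y$ to its variable. Then

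$$U_{\mu,\nu}(x)=\sum_{a,b}Y_{ab}(x)\,\mu^a(1-\mu)^{2m'-a}\nu^b.$$

Here $Y_{ab}(x)$ counts the sets of $a$ left vertices that, together with the true literals of $x$, have exactly $b$ neighbors on the right. In particular $Y_{m'Q}(x)=Y(x)$.

Interpolation on a rational grid in $(0,1)^2$ expresses $Y(x)$ as a linear combination of polynomially many functions $U_{\mu,\nu}(x)$. The coefficients are independent of $x$ and computable in polynomial time.

*Step 2: negative coefficients can be removed.* List the sure edges $e_1,e_2,\ldots$ of one of these tests. Its output is reached exactly when some $e_i$ has both ends active. Splitting according to the first such edge gives

$$1-U(x)=\sum_i\kappa_iU_i(x).$$

Here $\kappa_i>0$ is the probability that those ends of $e_i$ that are not literals of $x$ are active. The test $U_i$ keeps only $e_1,\ldots,e_{i-1}$ and makes those ends active with certainty. If $e_i$ starts at a literal of $x$, then $U_i$ also has a sure edge from the opposite literal to the output.

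Apply this identity to every test with a negative coefficient. We obtain polynomially many tests $U_h$ and rational numbers $c$ and $\omega_h>0$ such that

$$Y(x)=c-\sum_h\omega_h\bigl(1-U_h(x)\bigr).\tag{12}$$

*Step 3: the graph.* Put

$$\omega=1+\sum_h\omega_h,\qquad \eta=\frac1{4\omega^2},\qquad \zeta=\frac{\eta}{8m}.$$

Build a chain from $s$ to $t$ with two literal vertices for each variable of $x$. The edge into each literal is closed with probability $\zeta$, and the edge to the next junction is sure. Attach independent copies of the tests $U_h$. Join the output of test $h$ to a new vertex $z$ by an edge that is open with probability $\eta\omega_h$. Join $z$ to $t$ by a double connection.

Only the chain paths $S_x$, one for each assignment $x$, can have positive support. The path $S_x$ is the only open path exactly when the edges into its literals are open, the edges into the other literals are closed, and $z$ is not reached. With $\psi=(\zeta(1-\zeta))^m$, this gives

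$$\mathrm{Spt}^*(S_x)=\psi\prod_h\bigl(1-\eta\omega_h(1-U_h(x))\bigr).$$

By (12) and the Bonferroni inequalities, the product exceeds $1-\eta(c-Y(x))$ by an amount between $0$ and $\eta^2\omega^2/2=\eta/8$.

A conflict requires a break in the chain, so $k\le m\zeta^2\le\eta/8$. Normalization therefore adds at most $2k\psi\le\eta\psi/4$. Hence

$$0\le\frac{\mathrm{Spt}(S_x)}{\psi}-\bigl(1-\eta c+\eta Y(x)\bigr)\le\frac{3\eta}{8}.$$

Since $Y(x)$ is an integer, some path has support at least $\psi(1-\eta c+\eta T)$ if and only if $Y(x)\ge T$ for some $x$. ∎

## 8. CONCLUSIONS

For moderate evidence with fixed $\delta$, both the most supported path and the support of an incompletely specified path can be approximated deterministically in polynomial time, with arbitrarily small relative error. The completeness of the graph is what makes this possible, since it leaves few likely ways of excluding competing paths. For arbitrary masses both approximation problems are NP-hard, although randomized additive estimates remain available for any number of objects.

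The degrees of the polynomials in Theorems 2 and 3 grow rapidly as $\delta$ decreases, and we make no claim that these two algorithms are practical in their present form. We have also not settled whether, for arbitrary masses, the support of one given completely specified path has an FPRAS. By Section 7.1, a positive answer would give one for #BIS.
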